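# Heterogeneous Federations Can Emulate Homogeneous Ones: Agent-Level Privacy and Conformal Prediction Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent-level differential privacy protects all $m$ records of each of the $n$ agents in a federation. Its general theory assumes that the agents have identical or nearly identical distributions, which rules out label shift. We show that large federations do not need this assumption. Suppose that each agent's density with respect to the pooled distribution is at most $\kappa$. Up to logarithms, once $n\gtrsim\kappa m/\varepsilon^2$, *every* agent-level private algorithm for identical agents can be reproduced, with essentially the same output law and a privacy parameter $\sqrt\kappa$ times larger. The agents may have disjoint supports, and the mechanism is told nothing about their distributions. Both the threshold and the factor $\sqrt\kappa$ are necessary. For record-level algorithms the factor $\sqrt\kappa$ disappears. As an application, one private release trains a model and calibrates prediction sets for all agents under label shift. The results are information-theoretic: the mechanism is not computationally efficient.

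## 1 Introduction

**Federated learning** combines data from agents whose distributions differ, and its natural unit of privacy is the agent. When all agents sample from one distribution, the cost of protecting an agent decreases as it contributes more records (Levy et al., 2021; Ghazi et al., 2023). The reason is that one agent's records can stand in for another's. This argument is unavailable under label shift, where two agents may have no label in common.

**Conformal prediction** turns a trained model into prediction sets with guaranteed coverage. Plassier et al. (2023) adapt it to federations under label shift and ask for calibration that is as private as training. They use two separate devices. For coverage, they subsample the agents' data to imitate an i.i.d. sample from the pooled distribution. For privacy, they add noise scaled to the influence of an entire agent. Our starting point is that the randomness of the subsampling can already hide how an agent's distribution differs from the pool. What remains to be hidden is sampling fluctuation, as in a homogeneous federation.

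**Setup.** Agent $i\in[n]$ holds $m$ i.i.d. records with unknown law $P^i$ on a standard Borel space $\mathcal Z$. Agents are independent. Define
$$\bar P=\frac1n\sum_{i=1}^nP^i,\qquad w^i=\frac{dP^i}{d\bar P},\qquad \kappa=\max_i\|w^i\|_\infty .$$
Label shift is the case $P^i=P_{X|Y}\times P^i_Y$. Our main theorem allows any kind of shift.

An algorithm $\mathcal A$ acting on a list of blocks is $(\varepsilon,\delta)$-DP if $\mathcal A(x)(E)\le e^\varepsilon \mathcal A(x')(E)+\delta$ for every event $E$ and all inputs $x,x'$ that differ in one block. Privacy is *agent-level* when blocks are local datasets and *record-level* when they are single records. Output spaces are countable. The aggregator is trusted, and privacy is towards anyone who sees the output.

Let $\mathcal A$ take $s$ blocks of $b$ records, and put $N=sb$. A mechanism $\mathcal M$ **emulates** $\mathcal A$ on the federation if
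$$d_{\rm TV}\Big(\text{law of }\mathcal M\text{ on the agents' data},\ \text{law of }\mathcal A\text{ on }N\text{ i.i.d. records from }\bar P\Big)\le\delta .$$
Every guarantee of $\mathcal A$ on risk, coverage or set size then transfers to $\mathcal M$, up to probability $\delta$.

Our **contributions** are the following.

- We construct an agent-level private mechanism that emulates any private algorithm designed for homogeneous data, under explicit conditions on the heterogeneity (Sections 2 and 3).
- We prove matching converses. The conditions on the distance to the pool are necessary for each individual federation, and the factor $\sqrt\kappa$ is necessary under label shift (Section 4).
- We obtain private training and calibration for all agents at once, with calibration error of the pooled, non-private order in large federations (Section 4).

**Related Works.** The closest result is that of Ghazi et al. (2023). For *identically distributed* agents, they convert any record-level algorithm with parameter about $\varepsilon^2/\sqrt m$ into an agent-level one. The black-box extension of Levy et al. (2021, Theorem 10) retains homogeneous rates when the agents are within total variation distance of order at most $1/(nm)$. Cummings et al. (2022) treat heterogeneous scalar means. Kamath et al. (2026) allow total variation heterogeneity $\omega$ in distribution learning, at an additive error of order $\omega$. We allow total variation distances close to one, cover all tasks, and incur no such additive error.

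Weighted conformal prediction is due to Tibshirani et al. (2019), and Podkopaev and Ramdas (2021) treat label shift. Angelopoulos et al. (2022) give record-level private prediction sets. Plassier et al. (2024) study more general heterogeneous calibration data.

Our privacy wrapper builds on deletion-based stability tests (Kohli and Laskowski, 2023; Ghazi et al., 2023) and on monotonization (Fang et al., 2022; Linder et al., 2025). See also Afzali et al. (2026). Our interpolation uses Russo's derivative formula and standard properties of Poisson processes (Last and Penrose, 2017). One converse uses fingerprinting (Bun et al., 2014; Dwork et al., 2015).

**Notation.** Throughout, $\varepsilon,\varepsilon_0\in(0,1]$, $\delta\in(0,1/3]$ and $L=\log(nm/\delta)$. We write $P\varphi=\int\varphi\,dP$, and $\|\cdot\|_p$ is the norm of $L^p(\bar P)$. The total mass of a nonnegative function $g$ on the output space is $|g|$. The letter $C$ denotes a sufficiently large absolute constant, and $C',C''$ are successively larger ones. In Appendices A–C, constants hidden in $\lesssim$ do not depend on $C$.

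## 2 Emulation for Federated Systems under Distribution Shift

Let $\mathcal A$ be $(\varepsilon_0,\delta_0)$-DP on $s$ blocks of size $b$. The first assumption concerns only sizes and privacy parameters.

**H1.** $\ m\ge CL$, $\ N\le nm/64$, $\ \min(n,s)\ge CbL^2/\varepsilon$, and $\ \delta_0\le\exp(-CL^2/\varepsilon)$.

The second splits each agent's deviation from the pool into a square-integrable part and a remainder of small mass.

**H2.** For every $i$, $\ w^i=1+h^i+r^i$ with $\|h^i\|_2\le\chi$ and $\|r^i\|_1\le\eta$.

Every federation satisfies H2 with $\eta=0$ and $\chi^2=\max_i\chi^2(P^i\|\bar P)\le\kappa$. Set $\rho=\min(1,\kappa/b)$.

**Theorem 2.1.** *Assume H1. Algorithm 1 depends only on $(\mathcal A,n,m,\varepsilon,\delta)$ and is agent-level $(\varepsilon,\delta)$-DP on all inputs. It emulates $\mathcal A$ on every federation satisfying H2 with*
$$N\chi^2\le\frac{\varepsilon^2n^2}{CL},\qquad N\varepsilon_0\,\eta\le\frac{\varepsilon n}{C},\qquad N\varepsilon_0\Big(\sqrt{\frac{\rho L}{m}}+\frac Lm\Big)\le\frac{\varepsilon n}{C}.\tag{1}$$

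The proof is in Section 3 and Appendices A and B. The two extreme block sizes give the main consequences.

**Agent-level algorithms.** Take $b=m$, $s=\lfloor n/64\rfloor$, $\eta=0$ and $\chi^2=\kappa$.

**Corollary 2.2.** *Suppose that*
$$m\ge C'L,\qquad n\ge \frac{C'\kappa mL^2}{\varepsilon^2},\qquad \varepsilon_0=\frac{\varepsilon}{C'L\sqrt\kappa},\qquad\delta_0\le e^{-CL^2/\varepsilon}.$$
*Then every agent-level $(\varepsilon_0,\delta_0)$-DP algorithm for $\lfloor n/64\rfloor$ identical agents is emulated on the heterogeneous federation by an agent-level $(\varepsilon,\delta)$-DP mechanism.*

Results for identical agents therefore transfer without reopening their proofs. For example, Ghazi et al. (2023, Theorem 4) learn a class of probabilistic representation dimension $d$ to error $\alpha$, in the realizable setting, with $\tilde O(d/\varepsilon+d/(\varepsilon\alpha m))$ identical agents and pure privacy. By Corollary 2.2,
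$$\tilde O\Big(\frac{\sqrt\kappa\, d}{\varepsilon}+\frac{\sqrt\kappa\,d}{\varepsilon\alpha m}+\frac{\kappa m}{\varepsilon^2}\Big)$$
heterogeneous agents suffice with approximate privacy. The saving of a full factor $m$ in the second term survives, whereas a generic record-level reduction saves only $\sqrt m$.

**Record-level algorithms.** Take $b=1$, so that $\rho=1$.

**Corollary 2.3.** *Let $\chi^2=\max_i\chi^2(P^i\|\bar P)$ and suppose that*
$$m\ge C'L,\qquad n\ge C'\Big(\frac{\chi^2mL}{\varepsilon^2}+\frac{L^2}{\varepsilon}\Big),\qquad\varepsilon_0=\frac{\varepsilon}{C'\sqrt{mL}},\qquad\delta_0\le e^{-CL^2/\varepsilon}.\tag{2}$$
*Then every record-level $(\varepsilon_0,\delta_0)$-DP algorithm on $\lfloor nm/64\rfloor$ records is emulated by an agent-level $(\varepsilon,\delta)$-DP mechanism.*

Above the threshold, the resulting accuracy does not depend on the heterogeneity. Consider a convex 1-Lipschitz loss on the unit ball of $\mathbb R^d$. Bassily et al. (2019) achieve expected excess risk $O(N^{-1/2}+\sqrt{d\log(1/\delta_0)}/(N\varepsilon_0))$ with record-level privacy. After rounding their output to a fine net, Corollary 2.3 gives excess risk under $\bar P$ of order
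$$\frac1{\sqrt{nm}}+\frac{L^{3/2}\sqrt d}{\varepsilon^{3/2}n\sqrt m}+\delta .$$
For fixed $\varepsilon$, this is the optimal homogeneous rate of Levy et al. (2021) up to logarithms.

## 3 Privacy Preserving Pooling

**Pooling.** Extend $\mathcal A$ to finite multisets as follows. The algorithm $\mathcal A^+$ draws $N$ records without replacement, in random order, cuts them into $s$ blocks and applies $\mathcal A$. It returns a failure symbol $\bot$ if there are fewer than $N$ records.

**Envelopes.** Running $\mathcal A^+$ on a random pool is not agent-level private on worst-case data. We therefore compare its output laws over all small deletions of agents. Maxima and minima below are taken separately at each output.

> **Algorithm 1.** Set $a=\varepsilon/12$ and $\ell=\lceil20L/a\rceil$.
>
> 1. Each agent draws $M_i\sim\mathrm{Poisson}(m/2)$ and keeps its first $\min(M_i,m)$ records. Call the resulting data $x$.
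> 2. For $D\subseteq[n]$ with $|D|=k\le\ell$, let $B^x_D$ be the law of $\mathcal A^+$ on a pool that retains each record of the agents outside $D$ independently with probability $\theta_k=16N/((n-k)m)$.
> 3. For $0\le k\le\ell$, compute
> $$F_D^x=\max_{D'\supseteq D,\ |D'|\le\ell}e^{-a|D'|}B^x_{D'},\qquad g^x_k=\min_{|D|\le k}e^{2a|D|}F^x_D .$$
> 4. Call $j$ *admissible* if $|g_j^x|\le2e^{2aj}$. With the convention $\max\emptyset=0$, put
> $$G^x=\max_{j\text{ admissible},\ j\le k\le\ell}e^{-3aj-a(\ell-k)}g_k^x .$$
> 5. Output a draw from the law proportional to $G^x+(\delta/2)\mathbf 1_\bot$.

Define
$$\overline B^x=\max_{|D|\le\ell}e^{-a|D|}B_D^x,\qquad \underline B^x=\min_{|D|\le\ell}e^{a|D|}B_D^x,\qquad \mathrm{gap}(x)=|\overline B^x-\underline B^x| .$$

**Lemma 3.1.** *Under H1, steps 2–5 are agent-level $(\varepsilon,\delta)$-DP. For every $x$, their output law is within $\mathrm{gap}(x)+\delta/2$ of $B^x_\emptyset$ in total variation.*

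Let $\Xi$ be the idealized data in which agent $i$ supplies $M_i$ records without truncation. It is a Poisson process on $\mathcal Z\times[n]$ with intensity $\nu=\frac m2\sum_iP^i\otimes\delta_i$.

**Lemma 3.2.** *Under H1, H2 and (1), $\ \mathbb E\,\mathrm{gap}(\Xi)\le\delta/4$.*

This is the central step. Deleting a set $D$ changes both the available records and the pooled distribution. We separate the two effects through an experiment used only in the analysis. It keeps all agents, but tilts the retention probabilities to imitate the pooled distribution without $D$. The first condition in (1) makes this tilt statistically invisible. The other two allow the privacy of $\mathcal A$ to hide the remaining difference.

*Proof of Theorem 2.1.* For fixed $(M_i)$, step 1 preserves adjacency, so privacy follows from Lemma 3.1. The data $x$ and $\Xi$ can be coupled to differ with probability at most $ne^{-m/6}$. Thinning $\Xi$ at rate $\theta_0$ gives a $\mathrm{Poisson}(8N)$ number of i.i.d. records from $\bar P$. Hence $\mathbb E B_\emptyset^\Xi$ is within $e^{-N}$ of the desired law. The total error is at most $ne^{-m/6}+e^{-N}+3\delta/4\le\delta$. ∎

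## 4 Theoretical Guarantees

**Necessity for each federation.** The first two conditions in (1) are necessary, up to the factor $L$ in the first. This holds even for mechanisms tailored to the federation, provided they still work after one agent's distribution is changed.

**Theorem 4.1.** *Fix any federation. Let $\delta\le\varepsilon^2/40$ and $s\ge\max(C,\varepsilon_0^{-2})$. Suppose that, for every $(\varepsilon_0,0)$-DP algorithm $\mathcal A$ on $s$ blocks of size $b$ and every $i$, some agent-level $(\varepsilon,\delta)$-DP mechanism emulates $\mathcal A$ both on this federation and on the one with $P^i$ replaced by $\bar P$. Then H2 holds with*
$$\chi=\frac{400\,\varepsilon n}{\sqrt N},\qquad\eta=\frac{400\,\varepsilon n}{N\varepsilon_0}.$$

Consider the *one-label federation*: there are $\kappa$ labels, each agent holds a single label, and each label is held by $n/\kappa$ agents. For $\kappa\ge2$, integrating H2 over an agent's own label gives $1/2\le\chi/\sqrt\kappa+\eta$. Take $N\asymp nm$ and $m\varepsilon_0\ge C'\varepsilon$. Theorem 4.1 then gives $\eta\le1/4$ and forces
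$$n\gtrsim\kappa m/\varepsilon^2 .$$
So the thresholds in Corollaries 2.2 and 2.3 have the right order.

**Necessity of the factor $\sqrt\kappa$.** The third condition in (1) is necessary in the minimax sense.

**Theorem 4.2.** *Assume H1, $\delta\le\varepsilon^2/N$, $\delta_0>0$ and $s\varepsilon_0^2\ge L^2\log(1/\delta_0)$. Let $\kappa\le b$ be an integer dividing $n$. There are a feature space and an $(\varepsilon_0,\delta_0)$-DP algorithm $\mathcal A$ with the following property. If an agent-level $(\varepsilon,\delta)$-DP mechanism emulates $\mathcal A$ on the one-label federation for every $P_{X|Y}$, then*
$$N\varepsilon_0\sqrt{\rho/m}\ \lesssim\ \varepsilon n\,L\sqrt{\log(1/\delta_0)} .$$

For fixed $\varepsilon$ and $\delta_0=e^{-CL^2/\varepsilon}$, this matches (1) up to logarithms. In the setting of Corollary 2.2 it says that $\varepsilon_0=\tilde O(\varepsilon/\sqrt\kappa)$. Both converses are proved in Appendix C.

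**Conformal guarantees.** Assume label shift with a finite label set $\mathcal Y$, and suppose that each agent knows its own label distribution. Let $\mathcal A_{\rm tr}$ be any record-level $(\varepsilon_0,\delta_0)$-DP learner on $\lfloor nm/128\rfloor$ records that returns a non-conformity score $V:\mathcal X\times\mathcal Y\to[J]$. Write
$$p_{\min}=\min_y\bar P_Y(y),\qquad\chi_i^2=\chi^2(P^i_Y\|\bar P_Y),\qquad L_1=\log(nm|\mathcal Y|J/\delta).$$
For a given score $V$, the set $\{y:V(x,y)\le t\}$ has coverage $\mathrm{cov}_i(t)=P^i(V(X,Y)\le t)$ at agent $i$.

**Theorem 4.3.** *Assume (2) and $p_{\min}\ge C''L_1^{3/2}/(\varepsilon n\sqrt m)$. There is one agent-level $(\varepsilon,\delta)$-DP release with two properties.*

1. *It contains a score $V$ whose law is within $\delta$ of that of $\mathcal A_{\rm tr}$ trained on i.i.d. data from $\bar P$.*
2. *Each agent computes a threshold $\hat t_i$ from the release and its own label distribution. With probability at least $1-2\delta$, simultaneously for all $i$,*
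$$\mathrm{cov}_i(\hat t_i)\ge1-\alpha,\qquad \mathrm{cov}_i(\hat t_i-1)\le1-\alpha+C''\sqrt{\frac{(1+\chi_i^2)L_1}{nm}}\Big(1+\frac{L_1^2}{\varepsilon\sqrt{np_{\min}}}\Big).$$

When $np_{\min}\ge L_1^4/\varepsilon^2$, the error has the same order, up to a logarithm, as non-private importance weighting on all $nm$ records. An agent working alone has error of order $m^{-1/2}$. If an agent estimates its label distribution from $\mathsf M$ independent labels, Hoeffding's inequality shows that validity is kept by adding $O(\sqrt{L_1/\mathsf M})$ to its calibration margin. The proof is in Appendix D.

## 5 Conclusion

A heterogeneous federation can reproduce every private algorithm for identical agents once $n$ exceeds $\kappa m/\varepsilon^2$, at a privacy cost of $\sqrt\kappa$. Neither quantity can be improved beyond logarithms, for fixed $\varepsilon$ in the second case. This gives private training and personalized calibration under label shift with a single guarantee.

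There are three limitations. Algorithm 1 evaluates exponentially many probabilities. It needs a trusted aggregator or secure computation, whereas the protocol of Plassier et al. (2023) is designed to be lightweight. Finally, the small $\delta_0$ in H1 costs a factor $\varepsilon^{-1/2}$ for Gaussian mechanisms, although it costs nothing for pure-DP algorithms.

## A Differential privacy guarantee: proof of Lemma 3.1

Let $x,x'$ differ at agent $i$. The function $F^x_D$ depends only on the agents outside $D$ and decreases as $D$ grows. For $|D|\le k<\ell$, therefore,
$$g^{x'}_{k+1}\le e^{2a(|D|+1)}F^{x'}_{D\cup\{i\}}=e^{2a(|D|+1)}F^x_{D\cup\{i\}}\le e^{2a}e^{2a|D|}F^x_D .$$
Thus $g^{x'}_{k+1}\le e^{2a}g^x_k$, and the same holds with $x,x'$ exchanged. In particular, if $j<\ell$ is admissible at $x'$, then $j+1$ is admissible at $x$.

Consider the term $(j,k)$ in $G^{x'}$.

- If $k\ge j+2$, it is at most $e^{6a}$ times the term $(j+1,k-1)$ in $G^x$.
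- If $k\le j+1$, then $g_k^{x'}\le g_j^{x'}$ bounds its mass by $e^{-3aj-a\ell+a(j+1)}\cdot2e^{2aj}=2e^{a-a\ell}$.

Put $\beta=\delta/2$, $\tilde G=G+\beta\mathbf 1_\bot$ and $\tau=4(\ell+1)e^{a-a\ell}$. For every event $E$ we obtain $\tilde G^{x'}(E)\le e^{6a}\tilde G^x(E)+\tau$, and symmetrically. Since $|\tilde G^{x'}|\ge\beta$,
$$\frac{\tilde G^{x'}(E)}{|\tilde G^{x'}|}\le e^{6a}\Big(e^{6a}+\frac\tau\beta\Big)\frac{\tilde G^x(E)}{|\tilde G^x|}+\frac\tau\beta\le e^\varepsilon\frac{\tilde G^x(E)}{|\tilde G^x|}+\frac{3\tau}\beta .$$
By H1, $\tau\le5ne^{-20L}$, so $3\tau/\beta\le\delta$.

For accuracy we may assume $\mathrm{gap}(x)\le1$. We have $\underline B^x\le B^x_\emptyset\le\overline B^x=g_0^x$, so $|g_0^x|\le2$ and $j=0$ is admissible. Hence $\underline B^x\le g^x_\ell\le G^x\le\overline B^x$. The $\ell_1$ distance between $\tilde G^x$ and $B^x_\emptyset$ is thus at most $\mathrm{gap}(x)+\beta$. Normalization at most doubles this distance, and total variation is half of it. ∎

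## B Stability of pooling: proof of Lemma 3.2

### B.1 The tilted experiment

By H1, $\ell\lesssim L/\varepsilon$, $n\ge4\ell b$ and $\theta:=\theta_0\le1/4$.

We first normalize the decomposition in H2. Project $h^i$ pointwise onto the interval with endpoints $0$ and $w^i-1$. This increases neither $|h^i|$ nor $|r^i|$. Then cap $h^i$ at $n/(4\ell)$ and move the excess into $r^i$. Now
$$\|h^i\|_2\le\chi,\qquad |h^i|\le\frac n{4\ell},\qquad0\le1+h^i\le1+w^i,\qquad\|r^i\|_1\le\eta':=\eta+\frac{4\ell\chi^2}n .$$

For $|D|=k\le\ell$, put $h_D=(n-k)^{-1}\sum_{i\in D}h^i$, so that $|h_D|\le1/3$. Define two retention probabilities on $\mathcal Z\times[n]$:
$$p_0(z,i)=\theta\,(1-h_D(z)),\qquad p_1(z,i)=\theta_k\mathbf 1_{i\notin D}.$$
Both lie in $[0,1/2]$. Retention by $p_1$ followed by $\mathcal A^+$ has law $B^x_D$. Let $\tilde B^x_D$ be the corresponding law for $p_0$.

With agent indices erased, the two pools drawn from $\Xi$ have intensities
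$$8N(1-h_D)\bar P\qquad\text{and}\qquad 8N\,\frac{n-\sum_{i\in D}w^i}{n-k}\,\bar P=8N\Big(1-h_D-\frac{\sum_{i\in D}r^i}{n-k}\Big)\bar P.\tag{3}$$
From now on the data are $\Xi$, and we omit that superscript.

### B.2 The tilt is invisible

**Lemma B.1.** *With $D$ ranging over sets of size at most $\ell$,*
$$\mathbb E\,\Big|\max_De^{-a|D|/2}\tilde B_D-\min_De^{a|D|/2}\tilde B_D\Big|\le2e^{-8L}.$$

*Proof.* Thin $\Xi$ at rate $\theta$ and call the pool $\Xi^+$. For $u=(z_u,i_u)\in\Xi$, let $\sigma_u=1$ if $u$ is retained and $\sigma_u=-\theta/(1-\theta)$ otherwise. Then $|\sigma_u|\le1$, $\mathbb E\sigma_u=0$ and $\mathbb E\sigma_u^2\le2\theta$.

Given $\Xi$, the likelihood ratio of the retention pattern under $p_0$ is
$$\Lambda_D=\prod_{u\in\Xi}\big(1-\sigma_uh_D(z_u)\big),\qquad\text{so}\qquad\tilde B_D=\mathbb E[\Lambda_D\,\mathcal A^+(\Xi^+)\mid\Xi].$$
The quantity in the lemma is therefore at most
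$$\mathbb E\Big[\max_De^{-a|D|/2}\Lambda_D-\min_De^{a|D|/2}\Lambda_D\Big].\tag{4}$$

Put $y^i_u=2\ell\sigma_uh^i(z_u)/n\in[-\frac12,\frac12]$ and
$$R=\max_i\Big(\Big|\sum_uy_u^i\Big|+\sum_u(y^i_u)^2\Big).$$
We have $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$, and $h_D^2\le4\ell n^{-2}\sum_{i\in D}(h^i)^2$. Hence $|\log\Lambda_D|\le|D|R/\ell$ for all $D$.

If $R\le a\ell/2$, both extrema in (4) equal $1$. Otherwise their difference is at most $e^{R-a\ell/2}$. So (4) is at most $e^{-10L}\,\mathbb Ee^R$.

For $|y|\le1/2$ we have $e^{y+y^2}\le1+y+4y^2$. Summing over $i$ and the two signs, the Laplace functional of the marked Poisson process gives
$$\mathbb Ee^R\le2n\exp\Big(4\cdot\frac{4\ell^2}{n^2}\cdot2\theta\cdot\frac{nm}2\chi^2\Big)=2n\exp\Big(\frac{256\,\ell^2N\chi^2}{n^2}\Big)\le2ne^L,$$
by the first condition in (1). As $n\le e^L$, the claim follows. ∎

### B.3 The effect of one additional record

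Let $\mathsf Y$ consist of $M\ge2N$ i.i.d. records with some law $Q$. Let $S$ be the ordered sample that $\mathcal A^+$ draws from $\mathsf Y$, and let $o\sim\mathcal A(S)$ be the output.

**Lemma B.2.** *There is a function $\psi:\mathcal Z\to[-3\varepsilon_0,3\varepsilon_0]$, determined by $(\mathsf Y,S,o)$, such that for every record $z$ and output event $O$,*
$$\Big|\big(\mathcal A^+(\mathsf Y+z)-\mathcal A^+(\mathsf Y)\big)(O)-\frac N{M+1}\,\mathbb E\big[\mathbf 1_{o\in O}\,\psi(z)\mid\mathsf Y\big]\Big|\le2\delta_0 .\tag{5}$$
*Moreover, $\ \mathbb P\big(\|\psi\|_{L^2(Q)}>9\varepsilon_0/\sqrt b\big)\le e^{-s/b}$.*

*Proof.* For a block $T\in\mathcal Z^b$, let $S[j\leftarrow T]$ be $S$ with block $j$ replaced by $T$. Let $T^{l\leftarrow z}$ be $T$ with entry $l$ replaced by $z$. Define $f_j(T)$ by clipping the ratio $\mathcal A(S[j\leftarrow T])(o)/\mathcal A(S)(o)$ to $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. By the privacy of $\mathcal A$,
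$$\sum_o\big|\mathcal A(S[j\leftarrow T])(o)-f_j(T)\,\mathcal A(S)(o)\big|\le2\delta_0 .\tag{6}$$
Set
$$\Gamma(T,z)=\frac1N\sum_{j=1}^s\sum_{l=1}^b\big(f_j(T^{l\leftarrow z})-f_j(T)\big),\qquad\psi(z)=\mathbb E_T\,\Gamma(T,z),$$
where $T$ is drawn without replacement from $\mathsf Y\setminus S$. The clipping interval has length at most $3\varepsilon_0$, so $|\Gamma|\le3\varepsilon_0$.

On input $\mathsf Y+z$, the record $z$ is selected with probability $N/(M+1)$, and its position is then uniform. Given $\mathsf Y$, the sample $S[j\leftarrow T]$ has the same law as $S$. Therefore
$$\mathcal A^+(\mathsf Y+z)-\mathcal A^+(\mathsf Y)=\frac1{M+1}\sum_{j,l}\mathbb E\big[\mathcal A(S[j\leftarrow T^{l\leftarrow z}])-\mathcal A(S[j\leftarrow T])\mid\mathsf Y\big].$$
Applying (6) twice and using $N/(M+1)\le1/2$ proves (5).

Now condition on $(S,o)$. The records of $\mathsf Y\setminus S$ remain i.i.d. with law $Q$. Let $\|\cdot\|$ denote the norm of $L^2(Q)$. For $T\sim Q^b$, put $f_{j,l}(z)=\mathbb Ef_j(T^{l\leftarrow z})-\mathbb Ef_j(T)$. The variables $f_{j,l}(T_l)$ are orthogonal projections of $f_j(T)-\mathbb Ef_j(T)$ onto mutually orthogonal subspaces. Hence
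$$\sum_l\|f_{j,l}\|^2\le\operatorname{Var}f_j(T)\le(3\varepsilon_0/2)^2 .$$
By Cauchy–Schwarz, $\|\mathbb E_{T\sim Q^b}\Gamma(T,\cdot)\|\le1.5\,\varepsilon_0/\sqrt b$.

Let $\bar\Gamma$ be the average of $\Gamma(T_j,\cdot)$ over $s$ independent blocks $T_j\sim Q^b$. Since $s\ge b$,
$$\mathbb E\|\bar\Gamma\|\le1.5\,\varepsilon_0/\sqrt b+3\varepsilon_0/\sqrt s\le4.5\,\varepsilon_0/\sqrt b .$$
Changing one block changes $\|\bar\Gamma\|$ by at most $6\varepsilon_0/s$. The bounded differences inequality gives, for $t>0$,
$$\mathbb Ee^{t\|\bar\Gamma\|}\le\exp\big(4.5\,t\varepsilon_0/\sqrt b+4.5\,t^2\varepsilon_0^2/s\big).$$
There are at least $sb$ records in $\mathsf Y\setminus S$. As in Hoeffding (1963), $\psi$ is thus an average, over their orderings, of variables distributed as $\bar\Gamma$. By Jensen's inequality, $\|\psi\|$ satisfies the same exponential bound. Chernoff's bound completes the proof. ∎

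### B.4 From the tilted experiment to deletion

**Lemma B.3.** *Let $1\le|D|=k\le\ell$ and $\gamma=ak/2$. Then $\mathbb E|(B_D-e^\gamma\tilde B_D)_+|$ and $\mathbb E|(\tilde B_D-e^\gamma B_D)_+|$ are both at most $2e^\gamma e^{-5kL}$.*

*Proof.* Put $c=p_1-p_0$ and $p_t=p_0+tc$. Explicitly,
$$c(z,i)=\begin{cases}-\theta(1-h_D(z)),&i\in D,\\ \theta\,e_D(z),&i\notin D,\end{cases}\qquad e_D=\frac{\sum_{j\in D}(1+h^j)}{n-k}\in[0,1].$$
So $|c|\le2\theta$ and $\int|c|\,d\nu\le16N$.

Thin $\Xi$ by $p_t$ into a retained part $\Xi^+$ and a discarded part $\Xi^-$. These are independent Poisson processes. Run $\mathcal A^+$ on $\Xi^+$, producing $(S,o)$. Fix an event $E$ for the pair $(\Xi,o)$, with sections $E_\Xi$, and let $\Phi(t)$ be its probability.

*Step 1: differentiation.* Given $\Xi$, the probability of $E$ is multilinear in the retention probabilities. Its derivative in $t$ is bounded by the integrable variable $\sum_{u\in\Xi}|c(u)|$. A point $u$ is discarded with probability $1-p_t(u)$, independently of the others. With $\xi=c/(1-p_t)$, it follows that
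$$\Phi'(t)=\mathbb E\sum_{u\in\Xi^-}\xi(u)\,\big(\mathcal A^+(\Xi^++z_u)-\mathcal A^+(\Xi^+)\big)(E_\Xi).$$

Let $M$ be the size of $\Xi^+$ and $Q_t$ the law of its records. By (3), $\mathbb EM\ge5N$. Take $\psi$ from Lemma B.2 and define
$$\mathcal G=\{M\ge2N,\ \|\psi\|_{L^2(Q_t)}\le9\varepsilon_0/\sqrt b\}.$$
Then $\mathbb P(\mathcal G^c)\le e^{-N/2}+e^{-s/b}\le2e^{-s/(2b)}$. Put $\tilde\psi=\frac N{M+1}\psi$ on $\mathcal G$ and $\tilde\psi=0$ elsewhere, and let
$$W=\sum_{u\in\Xi^-}\xi(u)\tilde\psi(z_u).$$
The process $\Xi^-$ is independent of $(\Xi^+,S,o)$, and $\mathbb E\sum_{u\in\Xi^-}|\xi(u)|=\int|c|\,d\nu$. So (5) and H1 give
$$\Phi'(t)\le\mathbb E[\mathbf 1_EW]+32N\big(\delta_0+\mathbb P(\mathcal G^c)\big)\le\mathbb E[\mathbf 1_EW]+e^{-5\ell L}.\tag{7}$$

*Step 2: mean and variance of $W$.* Condition on $(\Xi^+,S,o)$. Then $\tilde\psi$ is fixed, and $\Xi^-$ has intensity $(1-p_t)\nu$. The mean of $W$ is the integral of $\tilde\psi$ against the difference of the two intensities in (3). By the first two conditions in (1),
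$$\Big|\int c\,\tilde\psi\,d\nu\Big|\lesssim\frac{kN\varepsilon_0\eta'}n\lesssim\frac{k\varepsilon}C.\tag{8}$$

We claim that $\bar P[(1+w^i)\tilde\psi^2]\lesssim\rho\varepsilon_0^2$ for every $i$.

- If $\kappa\ge b$, then $\rho=1$, and the claim follows from $|\tilde\psi|\le3\varepsilon_0$.
- If $\kappa<b$, then $\sum_{i\in D}w^i\le\ell b\le n/4$. By (3), $\bar P\le3Q_t$. The claim follows from $1+w^i\le2\kappa$ and the definition of $\mathcal G$.

Using the formula for $c$, the bound $e_D^2\le e_D$ and $1+h^i\le1+w^i$, we get
$$\int c^2\tilde\psi^2\,d\nu\le2m\theta^2\sum_{i\in D}\bar P[(1+w^i)\tilde\psi^2]\lesssim\frac{k\rho N^2\varepsilon_0^2}{n^2m}\le\frac{k\varepsilon^2}{C^2L},\tag{9}$$
where the last step is the third condition in (1).

*Step 3: integration.* The third condition also gives $\ell|\xi\tilde\psi|\lesssim LN\varepsilon_0/(\varepsilon nm)\le1/C$. We may therefore use $e^v\le1+v+v^2$ in the Poisson Laplace functional. By (8) and (9),
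$$\log\mathbb E[e^{\ell W}\mid\Xi^+,S,o]\le\ell\int c\,\tilde\psi\,d\nu+2\ell^2\int c^2\tilde\psi^2\,d\nu\le\ell\gamma/2 .$$
Since $W\le\gamma+e^{\ell(W-\gamma)}$ and $\ell\gamma/2\ge5kL$, inequality (7) yields
$$\Phi'(t)\le\gamma\,\Phi(t)+2e^{-5kL}.$$
Grönwall's inequality gives $\Phi(1)\le e^\gamma(\Phi(0)+2e^{-5kL})$. Taking $E=\{(x,o):B^x_D(o)>e^\gamma\tilde B^x_D(o)\}$ proves the first bound. Reversing the path only changes the sign of $c$, which proves the second. ∎

### B.5 End of the proof

For each $D$, with $\gamma=a|D|/2$,
$$e^{-a|D|}B_D\le e^{-\gamma}\tilde B_D+(B_D-e^\gamma\tilde B_D)_+,\qquad e^{a|D|}B_D\ge e^\gamma\tilde B_D-e^\gamma(\tilde B_D-e^\gamma B_D)_+ .$$
The error terms vanish for $D=\emptyset$. Lemmas B.1 and B.3 now give
$$\mathbb E\,\mathrm{gap}(\Xi)\le2e^{-8L}+\sum_{k=1}^\ell n^k\cdot4e^{ak}e^{-5kL}\le2e^{-8L}+8e^{-3L}\le\delta/4 .\qquad∎$$

## C Proofs of the converses

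**Lemma C.1.** *Suppose that real random variables $T,T'$ satisfy $\mathbb P(T\in E)\le e^\varepsilon\mathbb P(T'\in E)+\delta'$ for all $E$, and symmetrically. Then*
$$|\mathbb ET-\mathbb ET'|\le2\varepsilon\,\mathbb E|T'|+\sqrt{2\delta'(\mathbb ET^2+\mathbb ET'^2)} .$$

*Proof.* Let $f,f'$ be their densities with respect to a common measure. Put $e_*=(f-e^\varepsilon f')_++(e^{-\varepsilon}f'-f)_+$. Then $|f-f'|\le2\varepsilon f'+e_*$, $\int e_*\le2\delta'$ and $e_*\le f+f'$. Apply Cauchy–Schwarz to $\int|t|\,e_*$. ∎

### C.1 Proof of Theorem 4.1

Fix $i$. The modified federation has pooled law $\bar P'=\bar P-(P^i-\bar P)/n\le2\bar P$.

Take $\varphi$ with $\bar P\varphi=0$, $|\varphi|\le1$ and $v^2:=\bar P\varphi^2\le1/(4b)$. Put $\Delta=P^i\varphi$, and assume for now that $|\Delta|\le n/(2b)$. For a block $T$, define
$$f(T)=\sin\Big(\sum_{l=1}^b\arcsin\varphi(T_l)\Big)=\operatorname{Im}\prod_{l=1}^b\Big(\sqrt{1-\varphi(T_l)^2}+\mathrm i\,\varphi(T_l)\Big).$$
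Let $\mathcal A$ sum $f$ over the blocks, add Laplace noise of scale $2/\varepsilon_0$, and round randomly and without bias to a neighbouring integer. It is $(\varepsilon_0,0)$-DP.

The sine is 1-Lipschitz and $|\arcsin t|\le\pi|t|/2$. So under either pooled law the output has variance at most $\sigma^2:=5Nv^2+9/\varepsilon_0^2$. Its mean is $0$ under $\bar P$. Under $\bar P'$ it is
$$\mu=s\operatorname{Im}(\zeta-\mathrm i\Delta/n)^b,\qquad\zeta=\bar P'\sqrt{1-\varphi^2}\in\Big[1-\frac1{2b},\,1\Big].$$
The angle $\arctan(|\Delta|/(n\zeta))$ lies between $|\Delta|/(2n)$ and $1/b$, and $\zeta^b\ge1/2$. Hence $|\mu|\ge N|\Delta|/(8n)$.

The two federations differ in one agent. By privacy and emulation, the two output laws of $\mathcal A$ satisfy the hypothesis of Lemma C.1 with $\delta'=5\delta$. This gives $|\mu|\le2\varepsilon\sigma+\frac\varepsilon2(\sqrt2\,\sigma+|\mu|)$, so $|\mu|\le6\varepsilon\sigma$ and
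$$|\Delta|\le48\,\varepsilon n\sigma/N.\tag{10}$$

The restriction on $\Delta$ holds automatically. Otherwise we could shrink $\varphi$ until $|\Delta|=n/(2b)$. Then (10) and $\varepsilon_0^{-2}\le s$ would give $s\le96\sigma\le96\sqrt{11s}$, contradicting $s\ge C$.

For any nonzero bounded $\varphi$, apply (10) to $(\varphi-\bar P\varphi)/(2\|\varphi\|_\infty+2\sqrt b\,\|\varphi\|_2)$. Since $\sqrt b/(N\varepsilon_0)\le N^{-1/2}$, we obtain
$$|P^i\varphi-\bar P\varphi|\le\chi\|\varphi\|_2+\eta\|\varphi\|_\infty,\tag{11}$$
with $\chi$ and $\eta$ as in the statement.

If $\|w^i-1\|_2\le\chi$, we are done. Otherwise choose $t>0$ so that the clipping $h$ of $w^i-1$ to $[-t,t]$ has $\|h\|_2=\chi$. Then (11) with $\varphi=h$ reads
$$\chi^2+t\,\|w^i-1-h\|_1=\bar P[(w^i-1)h]\le\chi^2+\eta t .$$
This is H2. ∎

### C.2 Proof of Theorem 4.2

Set
$$u=b/\kappa\ge1,\qquad\tau^2=\kappa/N,\qquad d=\Big\lfloor\frac{s\varepsilon_0^2}{L^2\log(1/\delta_0)}\Big\rfloor\ge1 .$$
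Features lie in $\mathbb R^d$. They have law $\mathcal N(\vartheta,I_d)$ for label 1 and equal zero for the other labels. Draw $\vartheta\sim\mathcal N(0,\tau^2I_d)$.

The algorithm $\mathcal A$ sums the features in each block and clips each sum to Euclidean norm $R=16L\sqrt{ud}$. It adds up the results, adds Gaussian noise of standard deviation $\sigma=8R\sqrt{\log(1/\delta_0)}/\varepsilon_0$ per coordinate, and outputs the vector of signs. By the Gaussian mechanism it is $(\varepsilon_0,\delta_0)$-DP. The choice of $d$ gives $\sigma^2\lesssim N/\kappa$.

*The output is correlated with $\vartheta$.* A block has more than $8uL$ records of label 1 with probability at most $e^{-5L}$. Otherwise, given the labels, its sum is a centered isotropic Gaussian with coordinate variance at most $16uL$, because $8uL\tau^2=8L/s\le1$. Its norm then exceeds $R$ with probability at most $e^{-3L}$. So clipping occurs in some block with probability at most $2e^{-2L}$.

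Let $K$ be the total number of records with label 1. Without clipping, and given the labels, each coordinate of the noisy sum is jointly Gaussian with the corresponding coordinate of $\vartheta$. Their correlation is
$$\frac{K\tau}{\sqrt{K^2\tau^2+K+\sigma^2}} .$$
This is bounded below by an absolute constant on $\{K\ge N/(2\kappa)\}$, which has probability at least $1/2$. The expected inner product of the sign vector with $\vartheta$ is therefore $\gtrsim\tau d$.

Let $\mathcal M$ be the emulator, with outputs outside $\{\pm1\}^d$ mapped to zero. Clipping changes the expected inner product by $O(e^{-L}\tau d)$, and emulation changes it by at most $2\delta\tau d$. As $e^{-L}\le\delta\le1/N\le1/C$,
$$\mathbb E\langle\mathcal M,\vartheta\rangle\gtrsim\tau d.\tag{12}$$

*Privacy limits the correlation.* For each of the $n/\kappa$ agents with label 1, let $Z_i$ be the sum of its $m$ centered features $X-\vartheta$. Gaussian integration by parts in $\vartheta$, followed by differentiation of the likelihood, gives
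$$\mathbb E\langle\mathcal M,\vartheta\rangle=\tau^2\sum_i\mathbb E\langle\mathcal M,Z_i\rangle .$$
Put $T=\langle\mathcal M,Z_i\rangle$. Let $T'$ be the inner product of the same $Z_i$ with the output obtained after resampling agent $i$ given $\vartheta$. Then $\mathbb ET'=0$, $\mathbb E|T'|\le\sqrt{md}$, and both second moments are at most $md^2$. Since $\delta d\le\varepsilon^2$, Lemma C.1 gives $\mathbb ET\le4\varepsilon\sqrt{md}$.

With (12), this yields $\tau d\lesssim\tau^2(n/\kappa)\,\varepsilon\sqrt{md}$, that is, $\sqrt{\kappa Nd/m}\lesssim\varepsilon n$. Substituting $d\ge N\varepsilon_0^2/(2bL^2\log(1/\delta_0))$ and $\rho=\kappa/b$ proves the theorem. ∎

## D Coverage guarantee: proof of Theorem 4.3

By Corollary 2.3, it suffices to construct a record-level $(\varepsilon_0,\delta_0)$-DP algorithm on $\lfloor nm/64\rfloor$ i.i.d. records from $\bar P$ for which the second conclusion holds with probability $1-\delta$. We use class-wise distribution functions, as in Bhattacharyya and Barber (2024), and the dyadic counting mechanism of Dwork et al. (2010). All Laplace noises below are discrete.

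**Construction.** Run $\mathcal A_{\rm tr}$ on the first $\lfloor nm/128\rfloor$ records. Among the remaining $N'\asymp nm$ records, let $N_y$ have label $y$.

1. Add Laplace noise of scale $4/\varepsilon_0$ to each $N_y$, obtaining $\tilde N_y$. Release the quotas $n_y=\max(1,\lfloor\tilde N_y-8L_1/\varepsilon_0\rfloor)$.
2. Select $n_y$ records of label $y$ uniformly without replacement and compute their scores. Pad with the score $J$ if there are too few.
3. For each label, count the selected scores in every dyadic interval of $[J]$. Release these counts with Laplace noise of scale $8H/\varepsilon_0$, where $H=\lceil\log_2J\rceil+1$.

Let $\hat F_y(t)$ be the sum of the at most $H$ noisy counts whose intervals partition $[t]$, divided by $n_y$. An agent with label distribution $q$ computes the margin
$$\varrho(q)=C\Big(\sqrt{L_1\textstyle\sum_yq_y^2/n_y}+\frac{L_1^2}{\varepsilon_0}\sqrt{\textstyle\sum_yq_y^2/n_y^2}\Big).$$
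Its threshold is the smallest $t$ with $\sum_yq_y\hat F_y(t)\ge1-\alpha+\varrho(q)$, or $J$ if there is none. If the release is $\bot$, the agent outputs all labels.

**Privacy.** The label counts have $\ell_1$ sensitivity 2. Given the quotas, couple the selections through random priorities. Replacing one calibration record then replaces at most two selected scores, so the dyadic counts have sensitivity $4H$. Calibration is thus $(\varepsilon_0,0)$-DP for each fixed $V$. Training uses disjoint records, so the whole algorithm is $(\varepsilon_0,\delta_0)$-DP.

**Accuracy.** Write $p_y=\bar P_Y(y)$. The assumption on $p_{\min}$ gives $N'p_y\ge CL_1/\varepsilon_0$. By Chernoff's bound and the Laplace tail bound, with probability at least $1-\delta/2$,
$$N'p_y/4\le n_y\le N_y\qquad\text{for all }y.\tag{13}$$

Condition on $V$, the labels and quotas satisfying (13). The selected scores are independent draws from their class-conditional laws. Apply Hoeffding's inequality to the scores and Bernstein's inequality to the Laplace noise, using $H\lesssim L_1$. A union bound over the $n$ agents and $J$ thresholds shows that, with probability at least $1-\delta/2$,
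$$\Big|\sum_yP^i_Y(y)\hat F_y(t)-\mathrm{cov}_i(t)\Big|\le\varrho(P^i_Y)\qquad\text{for all }i,t .$$
On this event, $\mathrm{cov}_i(\hat t_i)\ge1-\alpha$ and $\mathrm{cov}_i(\hat t_i-1)\le1-\alpha+2\varrho(P_Y^i)$.

Finally, for $q=P^i_Y$, (13) gives
$$\sum_y\frac{q_y^2}{n_y}\le\frac{4(1+\chi_i^2)}{N'},\qquad\sum_y\frac{q_y^2}{n_y^2}\le\frac{16(1+\chi_i^2)}{N'^2p_{\min}} .$$
Substituting $\varepsilon_0=\varepsilon/(C'\sqrt{mL})$ yields the stated bound. ∎
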